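# Polynomial-Time Model Checking for Extended CTL with History-Deterministic Automata of Bounded Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended CTL annotates the until and release operators with automata. Axelsson, Hague, Kreutzer, Lange and Latte showed that finite systems can be model checked in polynomial time if until carries pushdown automata and release carries deterministic ones. We weaken both restrictions. The stack may be replaced by a tree stack whose cells are visited at most $k$ times. The automata on release need only be history-deterministic, provided that their *spread*, which counts the returns to a storage cell over all runs on a word, is at most $k$. Under these promises, model checking takes time $N^{O(k)}$ on inputs of size $N$.

History-deterministic pushdown automata of spread 2 already express a property that neither the original polynomial-time logic nor PDL with tests over multiple context-free programs can express, even on finite trees. We also show that the exponent must grow linearly in $k$. With no bound on the spread, the problem for history-deterministic pushdown automata is EXPTIME-complete. Without history-determinism it is undecidable at spread 1.

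## 1 Introduction

Extended Computation Tree Logic [1] adds non-regular specifications to CTL. Each until or release operator carries an automaton, which selects the positions of a path at which the operator's obligation applies. The main theorem of [1] says that model checking finite systems remains in P when until carries pushdown automata (PDA) and release carries deterministic pushdown automata (DPDA).

The two operators are treated differently for a reason. An existential release formula asks for one path on which *all* runs of the automaton behave well, and for arbitrary PDA this is undecidable [1]. All upper bounds for release in [1] therefore use deterministic automata, or determinise first.

This excludes some simple requirements. Suppose that a component is tested with several bursts of requests, and must afterwards never receive a burst longer than the longest one tested. A pushdown automaton checks this by choosing a test burst to compare with. It needs nondeterminism to do so, but the right choice depends only on the past. Automata with this property are called *history-deterministic*.

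Our main result (Thm. 5.1) is that such automata can be used on release at polynomial cost, as long as their spread is bounded. A PDA has spread at most $k$ if, on any word, a symbol that has been pushed is popped by at most $k$ continuations of the run. Every DPDA is history-deterministic and has spread at most 1, so the polynomial bound of [1] is a special case. The theorem also holds for tree stacks with boundedly many visits per cell, which admits non-context-free languages on both operators. History-determinism and the bound $k$ are promises about the input. The algorithm does not verify them, and it does not need to know how the nondeterminism is resolved.

The new logic is strictly more expressive. The burst requirement cannot be stated in the polynomial-time logic of [1], in $\Delta$PDL$^?$[CFL], or in PDL with tests over multiple context-free programs (Thm. 4.1). Neither of the two conditions on release can be dropped, and the exponent $O(k)$ is optimal up to a constant factor (Thm. 5.5).

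Sect. 2 defines the logic and the automata, and Sect. 3 reviews earlier work. Expressive power is treated in Sect. 4 and model checking in Sect. 5. Sect. 6 lists open questions.

## 2 Extended CTL and Automata of Bounded Spread

A labelled transition system (LTS) has edges $s \xrightarrow{a} t$ labelled by actions from a finite alphabet $\Sigma$, and its states are labelled by sets of propositions. A path is *maximal* if it is infinite or ends in a state without successors. For classes of automata $\mathfrak A,\mathfrak B$, the logic CTL[$\mathfrak A,\mathfrak B$] of [1] has the formulas
$$\varphi ::= q \mid \varphi\vee\varphi \mid \neg\varphi \mid \mathtt E(\varphi\,\mathtt U^{\mathcal A}\varphi) \mid \mathtt E(\varphi\,\mathtt R^{\mathcal B}\varphi)\qquad(\mathcal A\in\mathfrak A,\ \mathcal B\in\mathfrak B).$$
A temporal formula holds in $s_0$ if some maximal path $s_0\xrightarrow{a_1}s_1\xrightarrow{a_2}\cdots$ meets the following condition.

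- For $\mathtt E(\varphi\,\mathtt U^{\mathcal A}\psi)$: for some $n$, we have $a_1\ldots a_n\in L(\mathcal A)$, $s_n\models\psi$, and $s_i\models\varphi$ for all $i<n$.
- For $\mathtt E(\varphi\,\mathtt R^{\mathcal B}\psi)$: for every $n$ with $a_1\ldots a_n\in L(\mathcal B)$, either $s_n\models\psi$ or $s_i\models\varphi$ for some $i<n$.

We write $\mathtt{EG}^{\mathcal B}\psi$ for $\mathtt E(\mathtt{ff}\,\mathtt R^{\mathcal B}\psi)$ and $\mathtt{AF}^{\mathcal B}\psi$ for $\neg\mathtt{EG}^{\mathcal B}\neg\psi$. The formula $\mathtt{AXff}:=\neg\mathtt E(\mathtt{tt}\,\mathtt U^{\Sigma}\mathtt{tt})$ says that a state has no successor. CTL[$\mathfrak A$] stands for CTL[$\mathfrak A,\mathfrak A$].

All automata may have $\varepsilon$-transitions and accept by final state. A *run* is a finite sequence of transitions from the initial configuration. $\mathrm{Runs}(w)$ is the set of runs that read a prefix of $w$. It is a tree under extension, and a chain if the automaton is deterministic.

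**Definition 2.1.** An automaton $\mathcal B$ is *history-deterministic* if it has a *resolver*. This is a map $\rho$, defined on the prefixes of the words in $L(\mathcal B)$, such that

1. $\rho(u)$ is a run reading $u$,
2. $\rho(ua)$ extends $\rho(u)$ whenever it is defined, and
3. if $u\in L(\mathcal B)$, then $\rho(u)$ extends to an accepting run by zero or more $\varepsilon$-transitions.

This covers all deterministic automata, as well as the history-deterministic PDA of [7], with or without end-of-word markers.

As usual, a transition of a PDA replaces the top symbol by at most two symbols. An *exit* of a run $r$ is an extension of $r$ that ends as soon as the stack is lower than at the end of $r$.

**Definition 2.2.** A PDA has *spread at most $k$* if, for every word $w$, each $r\in\mathrm{Runs}(w)$ has at most $k$ exits in $\mathrm{Runs}(w)$. HPDA is the class of history-deterministic PDA, and HPDA$_k$ is the subclass of spread at most $k$.

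Next we use a binary version of the tree stack automata of [5]. A *tree stack* has one cell for each $\alpha\in\{0,1\}^*$. Initially all cells hold the blank $\Box$ and the head is on the root. A transition depends on the state and on the symbol under the head. It reads a letter or $\varepsilon$, changes the state, overwrites the symbol, and moves in a direction $d\in\{0,1,\downarrow,\bullet\}$: to a child, to the parent, or not at all. We assume that no run reaches the root with a $\downarrow$-transition enabled, which can be arranged by marking the root.

**Definition 2.3.** TSA$_k$ is the class of tree stack automata for which each run has at most $k$ configurations with the head on any one cell. Let TSA $=\bigcup_k$ TSA$_k$.

A tree stack automaton has *spread at most $k$* if the following holds for every word $w$. Whenever $r\in\mathrm{Runs}(w)$ ends with its first visit to a cell, at most $k$ runs in $\mathrm{Runs}(w)$, counting $r$, extend $r$ and end on that cell. HTSA$_k$ is the class of history-deterministic tree stack automata of spread at most $k$.

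Every deterministic member of TSA$_k$ belongs to HTSA$_k$. For instance, $\{wcw\mid w\in\{a,b\}^*\}$ is accepted deterministically with three visits per cell. Every multiple context-free language is accepted by a member of TSA. Indeed, the automaton of [5, Construction 4.1] has bounded branching and visits each node boundedly often, and bounded branching is easily coded in a binary tree.

**Proposition 2.4.** *A PDA can be translated in polynomial time into an equivalent member of* TSA$_3$. *The translation maps* HPDA$_k$ *into* HTSA$_{2k+1}$.

*Proof.* The new automaton keeps up to two top symbols in its state, and the rest of the stack on the branch from the head to the root. A symbol $\circ$ serves as padding. The automaton first writes $\bot$ on the root and moves to child 0 in state $[q_0,X_0]$, where $q_0$ and $X_0$ are the initial state and stack symbol. Its other transitions are as follows.

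| PDA transition | state | symbol | input | new state | write | move |
|---|---|---|---|---|---|---|
| $(q,a,X)\to(q',\varepsilon)$ | $[q,X]$ | $\Box$ | $a$ | $[q']$ | $\circ$ | $\downarrow$ |
| $(q,a,X)\to(q',Y)$ | $[q,X]$ | $\Box$ | $a$ | $[q',Y]$ | $\circ$ | 0 |
| $(q,a,X)\to(q',YZ)$ | $[q,X]$ | $\Box$ | $a$ | $[q',Y,Z]$ | $\circ$ | 0 |
| | $[q,Y,Z]$ | $\Box$ | $\varepsilon$ | $[q,Y]$ | $Z$ | 0 |
| | $[q]$ | $Z$ | $\varepsilon$ | $[q,Z]$ | $\circ$ | 1 |
| | $[q]$ | $\circ$ | $\varepsilon$ | $[q]$ | $\circ$ | $\downarrow$ |

A state is final if its first component is. Each step of the PDA becomes one transition followed by a finite deterministic sequence of $\varepsilon$-transitions. Hence the language is preserved and resolvers carry over. A run enters a cell at most once from each of its three neighbours, which gives the bound on visits.

For the spread, consider a cell first entered in a state $[q,X]$, at the end of a simulated run $r$. Its later visits correspond to distinct exits of $r$. The same holds for the root and the empty run. Now consider a cell first entered in a state $[q,Y,Z]$, by a step from $r$ to $r'$. Its later visits correspond to distinct exits of $r'$ or of $r$. So the spread is at most $2k+1$. □

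*Example.* Let $a$ be a test request, $c$ the end of a test burst, and $b$ a real request. Put
$$B=\{ub^n\mid u\in\{a,c\}^*,\ n\ge1,\ a^n\text{ is a factor of }u\}.$$
This is a variant, with any number of blocks, of the language $B_2$ of [7]. It is accepted by the PDA with initial state $p$, final state $f$, and the following transitions, where $\sigma\in\{a,c\}$ and $X$ is any stack symbol:
$$\begin{array}{lll}
(p,\sigma,X)\to(p,\sigma X), & (p,b,X)\to(r,X)\text{ or }(g,X), & (r,\varepsilon,a)\to(r,\varepsilon),\\
(r,\varepsilon,c)\to(r,\varepsilon)\text{ or }(g,\varepsilon), & (g,\varepsilon,a)\to(f,\varepsilon), & (f,b,a)\to(f,\varepsilon).
\end{array}$$
A resolver enters $g$ at the top of a longest block of $a$'s. On a given word, a stored $c$ is popped by at most two runs. A stored $a$ is popped only by the run that stays in $r$ and by the run that entered $g$ at the top of its block. So the automaton is in HPDA$_2$. The formula
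$$\chi:=\mathtt{AF}^{B}\mathtt{AXff}$$
says that every maximal path is finite and ends in a burst that is covered by one of the tests.

## 3 Related Formalisms

For the until operator, languages beyond the context-free ones have been considered before. Axelsson and Lange [2] reduce model checking of PDL over a language class to emptiness of intersections with regular languages. Together with [16], this gives polynomial time for multiple context-free grammars of bounded dimension and rank. Madhusudan and Parlato [14] explain many such emptiness results by bounded tree-width. The until half of our theorem is thus essentially known, and our contribution concerns release. If the base logic is CTL$^*$ instead of CTL, context-free annotations already lead to undecidability [8].

History-determinism was introduced, under the name good-for-games, to avoid determinisation when solving games [10]. For pushdown automata it was studied by Lehtinen and Zimmermann [13] and by Guha, Jecker, Lehtinen and Zimmermann [7]. They show that it adds expressive power, that it is an undecidable property, and that games and universality are in EXPTIME. For history-deterministic one-counter nets, universality is in P [15]. Our passage from formulas to games follows this line of work. To solve the games we combine crossing sequences [9] with Walukiewicz's idea of announcing the possible returns in advance [17].

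We compare expressive power with PDL with tests. Formulas of PDL$^?$[$\mathfrak A$] are built from propositions using $\neg$, $\vee$ and $\langle\mathcal A\rangle\varphi$. Here $\mathcal A\in\mathfrak A$ reads actions and finitely many tests $\psi?$, and each such $\psi$ counts as a subformula. A test $\psi?$ is treated as a loop on the states that satisfy $\psi$. Then $\langle\mathcal A\rangle\varphi$ holds in $s$ if a word of $L(\mathcal A)$ labels a path from $s$ to a state satisfying $\varphi$. The logic $\Delta$PDL$^?$[CFL] extends PDL$^?$[PDA] by formulas $\Delta\mathcal A$, which ask for an infinite path accepted by the Büchi PDA $\mathcal A$.

Latte [12] separated test-free PDL over deterministic context-free programs from test-free PDL over all context-free programs. The idea of attaching subtrees to neutralise subformulas, which we use next, also occurs there.

## 4 Expressivity

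**Theorem 4.1.** *No formula of* PDL$^?$[TSA], CTL[TSA,DPDA] *or* $\Delta$PDL$^?$[CFL] *is equivalent to $\chi$, even on finite trees.*

We first prove a pumping lemma that keeps selected letters in place.

**Lemma 4.2.** *For each $\mathcal A\in$* TSA *there is a constant $C$ with the following property. Let $w_0z_1w_1\ldots z_fw_f\in L(\mathcal A)$, where the $z_i$ are letters, and let more than $C(f+1)$ positions inside the $w_i$ be marked. Then $L(\mathcal A)$ contains a word $w_0'z_1w_1'\ldots z_fw_f'$ in which each $w_i'$ arises from $w_i$ by doubling some positions and reordering, and at least one marked position is doubled overall.*

*Proof.* Let $\mathcal A\in$ TSA$_k$ have state set $Q$, and fix an accepting run. The *phase* of a configuration is the number of the displayed letters $z_i$ read so far. Attribute each transition to the cell on which it starts.

Call the following cells *special*: the root, the cell where the run ends, the cells where some $z_i$ is read, and the longest common prefixes of any two of these. There are at most $2(f+2)$ of them. Deleting them from the tree of visited cells leaves at most $4(f+2)$ components. Each component is adjacent to at most two special cells, namely the parent of its root and at most one child. At most $2k(f+2)$ letters are read on special cells. Hence more than $C/8-k/2$ marked positions are read in some component $K$.

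The run enters $K$ at most $2k$ times, and transitions starting in $K$ do not change the phase. The *crossing sequence* of $\alpha\in K$ lists the state and phase after each step between $\alpha$ and its parent. Its length is at most $2k$. So at most $D=(2k|Q|+1)^{2k}$ crossing sequences occur in $K$.

Let $\mu(\alpha)$ count the marked positions read on $\alpha$ and its descendants in $K$. If $\mu(\alpha)>k$, then some child in $K$ has value at least $(\mu(\alpha)-k)/2$. Therefore, if $C$ is large enough in terms of $k$ and $D$, then $\mu$ takes more than $2D$ values along some branch of $K$. On this branch there are a cell $\alpha$ and a descendant $\alpha'$ such that

- $\mu(\alpha)>\mu(\alpha')$,
- their crossing sequences agree, and
- both or neither have a special descendant.

Let $R$ be the subtree of $\alpha$ without the subtree of $\alpha'$. It contains no special cell, and a marked position is read in it.

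For each $j$, replace the $j$-th stay of the head in the subtree of $\alpha'$ by a copy of its $j$-th stay in the subtree of $\alpha$. Both subtrees are initially blank and change only during these stays. States and phases agree at the seams. The result is therefore an accepting run with consistent phases. It consists of the old transitions together with a second copy of those attributed to $R$, each in its old phase. □

In the rest of this section, a *tree* is a finite tree in which no proposition holds and each maximal path from the root is labelled by a word in $\{a,c\}^*b^+$. Formulas are evaluated at the root. The *defect* of a tree is the largest $n$ such that some maximal path has a label $ub^n\notin B$ with $u\in\{a,c\}^*$. It is 0 if there is no such path. Thus $\chi$ holds exactly in the trees of defect 0.

The tree $X+Y$ is obtained by identifying the roots of $X$ and $Y$. Its defect is the larger of their defects. For $\sigma\in\{a,c\}$, the tree $\sigma X$ has a new root with a $\sigma$-edge to $X$. Given a tree $J$, define $v*X$ for $v\in\{a,c\}^*$ by
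$$\varepsilon*X=X,\qquad \sigma v*X=J+\sigma(v*X).$$
This is a spine labelled $v$ that leads to $X$, with copies of $J$ attached along the way. If $J$ has defect 0 and $X$ has defect $n$, then:

- (D1) $v*X$ has defect 0 if $a^n$ is a factor of $v$;
- (D2) $v*X$ has defect $n$ if $v$ ends in $c$ and has no factor $a^n$.

**Lemma 4.3.** *For every finite set $\Phi$ of* PDL$^?$[TSA] *formulas closed under subformulas, there are a set $\mathcal F$ of trees and a tree $J\in\mathcal F$ such that:*

1. *all trees in $\mathcal F$ satisfy the same formulas of $\Phi$;*
2. *$J$ has defect 0, and $\mathcal F$ is closed under $+$ and under $X\mapsto J+\sigma X$ for $\sigma\in\{a,c\}$;*
3. *for some $h$ and all large $n$, $\mathcal F$ contains a tree $X_n$ of defect $n$ and height at most $hn$.*

*Proof.* For $\Phi=\emptyset$, let $\mathcal F$ contain all trees, let $J$ be the path $ab$, and let $X_n$ be the path $b^n$. We add formulas one at a time, subformulas first. Propositions and Boolean combinations require no change. So let $\mathcal F,J,h,X_n$ be given for $\Phi$, and add $\psi=\langle\mathcal A\rangle\varphi$, whose proper subformulas are in $\Phi$.

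**Case 1: some $Y\in\mathcal F$ of defect 0 satisfies $\psi$.** If $X,X'\in\mathcal F$ and $X'\models\psi$, then $X+X'\models\psi$. Indeed, the root of $X+X'$ agrees with that of $X'$ on $\Phi$, and all other nodes of the witnessing path keep their subtrees. Hence the set $\{X\in\mathcal F\mid X\models\psi\}$, the tree $J+Y$ and the trees $X_n+Y$ satisfy 1–3.

**Case 2: no tree of defect 0 in $\mathcal F$ satisfies $\psi$.** Take $C$ from Lemma 4.2, fix an integer $m>Ch$, and put $v_n=(ca^{n-1})^mc$. Consider only those $n$ for which $X_n$ exists and
$$m(n-1)>C(m+2+hn).\tag{$*$}$$
This excludes finitely many $n$. Let $\mathcal F'\subseteq\mathcal F$ be generated from $J$ and the trees $v_n*X_n$ by the operations in 2. By (D2), $v_n*X_n$ has defect $n$, and its height is $O(n)$. It remains to show that $\psi$ fails throughout $\mathcal F'$.

*Claim.* Each path from the root of a tree in $\mathcal F'$ has a copy, with the same actions and the same formulas of $\Phi$ true at each position, that starts at the root of

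- a tree $u*J$, or
- a tree $uv_n*X_n$, in which case the copy traverses the whole spine $uv_n$.

We use induction on the generation of $\mathcal F'$. For $J$ take $u=\varepsilon$. A path in $v_n*X_n$ may traverse the whole spine. Otherwise it follows a prefix $u$ of the spine and then stops or enters $J$, and we use $u*J$. A path in a sum lies in one summand. A path in $J+\sigma X$ lies in $J$ or continues in $X$, and in the latter case we prefix $\sigma$ to $u$. Whenever these steps change the subtree at a node, both the old and the new subtree belong to $\mathcal F$. This proves the claim.

Suppose now that $\psi$ holds in a member of $\mathcal F'$, and apply the claim to a witnessing path. The trees $u*J$ lie in $\mathcal F$ and have defect 0, so the second alternative applies. We obtain a word of $L(\mathcal A)$ that witnesses $\psi$ in $uv_n*X_n$. Its actions spell $uv_n\pi$, where $|\pi|\le hn$.

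Apply Lemma 4.2 to this word. The $z_i$ are the $m+1$ letters $c$ of $v_n$ and the letters of $\pi$. The marked positions are the letters $a$ of $v_n$, and by $(*)$ there are enough of them. The actions of the new word spell $u'\pi$, where $u'\in\{a,c\}^*$. One of the blocks $a^{n-1}$ has grown, so $u'$ contains $a^n$.

The new word witnesses $\psi$ in $u'*X_n$. The tests that precede the first action of $\pi$ were passed at roots of trees in $\mathcal F$, and they are again made at such roots. The remaining tests are made at the same nodes of $X_n$ as before, and the path ends at the same node. But $u'*X_n$ lies in $\mathcal F$ and has defect 0 by (D1). This contradicts the assumption of Case 2. □

*Proof (of Thm. 4.1).* Apply Lemma 4.3 to the subformulas of a PDL$^?$[TSA] formula. The formula does not distinguish $J$ from $X_n$, whereas $\chi$ does. We finish by translating the other two logics into PDL$^?$[TSA] on finite trees. Prop. 2.4 lets us use PDA as programs.

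The formula $\mathtt E(\varphi\,\mathtt U^{\mathcal A}\psi)$ becomes $\langle\mathcal A'\rangle\psi$, where $\mathcal A'$ reads $\varphi?$ before each action.

For $\mathtt E(\varphi\,\mathtt R^{\mathcal B}\psi)$, we may assume that the DPDA $\mathcal B$ reads every input completely and has no infinite $\varepsilon$-runs [11]. Let $\mathcal B'$ simulate $\mathcal B$, read $\psi?$ whenever $\mathcal B$ is in a final state, and accept when neither a test nor an $\varepsilon$-transition is pending. On finite trees the formula is equivalent to $\langle\mathcal B'\rangle(\varphi\vee\mathtt{AXff})$.

Finally consider $\Delta\mathcal A$. In a finite tree, an infinite path eventually consists of tests at a single node. For a set $\Theta$ of tests of $\mathcal A$, let $K_\Theta$ contain the finite words that have an accepted continuation in $\Theta^\omega$. The configurations from which $\mathcal A$ accepts a word of $\Theta^\omega$ form a regular set [3], so $K_\Theta$ is context-free. Then $\Delta\mathcal A$ is equivalent to $\bigvee_\Theta\langle K_\Theta\rangle\bigwedge_{\vartheta?\in\Theta}\vartheta$. □

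**Corollary 4.4.** *Already on finite trees,* CTL[PDA,HPDA$_2$] *is strictly more expressive than* CTL[PDA,DPDA]. *Also,* CTL[CFL] *is strictly more expressive than* CTL[DCFL] *and does not embed into* $\Delta$PDL$^?$[CFL].

The second sentence answers the two questions raised in the conclusion of [1]. For our purposes, what matters is that the separating formula lies in a logic with polynomial-time model checking, as we show next.

## 5 Model Checking

The table gives the combined complexity of model checking CTL[PDA,$\mathfrak B$] on finite systems. The first column, and P-hardness in the second, are from [1].

| DPDA | HPDA$_k$ or HTSA$_k$, $k$ fixed | HPDA | PDA of spread 1 |
|---|---|---|---|
| P-complete | P-complete | EXPTIME-complete | undecidable |

### 5.1 The Upper Bound

**Theorem 5.1.** *Given $k\ge1$, a finite LTS, and a formula promised to be in* CTL[TSA$_k$,HTSA$_k$], *the set of satisfying states can be computed in time $N^{O(k)}$, where $N$ is the total size of the LTS and the formula. The same holds for* CTL[PDA,HPDA$_k$]. *In particular, both problems are in P for every fixed $k$.*

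The proof takes three lemmas: one on games, and one for each operator.

A *tree stack game* has a finite set of states, each owned by Player 0 or Player 1, and an initial state $p_0$. It has rules $(p,X)\to(p',Y,d)$, which act on a tree stack as in Sect. 2. Plays start on a blank tree stack, and we again assume that no $\downarrow$-rule is ever enabled at the root. The owner of the current state picks an enabled rule, and loses if there is none. Player 0 wins all infinite plays.

We identify a strategy of Player 0 with the tree of finite plays consistent with it. Its spread is defined as in Def. 2.3, with this tree in place of $\mathrm{Runs}(w)$. The strategy is *finite* if this tree is finite.

**Lemma 5.2.** *There is an algorithm that, given $k$ and a game of size $N$, runs in time $N^{O(k)}$ and answers*

- *yes, if Player 0 has a winning strategy of spread at most $k$;*
- *no, if Player 0 has no winning strategy.*

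*The same is true with "finite winning strategy" in both items.*

*Proof.* We describe what a strategy does on one cell by a *tile*. This is a finite tree whose levels alternate between *visits* and *moves*. It has at most $k$ visits and obeys the following conditions.

- A visit is labelled by a state and a symbol. The root is a visit with symbol $\Box$.
- The children of a visit $(p,X)$ are moves, labelled by rules with left side $(p,X)$. There is exactly one child if Player 0 owns $p$, and one for each such rule otherwise.
- The children of a move $(p,X)\to(p',Y,d)$ are visits with symbol $Y$. If $d=\bullet$, there is exactly one, and its state is $p'$. Otherwise their number, which may be zero, and their states are arbitrary. They stand for the possible next returns to the cell.

For $d\in\{0,1,\downarrow\}$, the *$d$-crossings* of a tile are the moves in direction $d$ and their children. The root also counts as a $\downarrow$-crossing. Label each crossing by a state: a visit by its own state, and a move by its target state. Under the ancestor order, the $\downarrow$-crossings form a labelled tree, the *offer* of the tile. For $d\in\{0,1\}$, the $d$-crossings form a labelled forest, whose trees are the *$d$-demands* of the tile.

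For a set $W$ of tiles, let $F(W)$ be the set of tiles all of whose demands are isomorphic to offers of tiles in $W$. The operator $F$ is monotone. The algorithm computes its greatest fixed point, or its least fixed point in the finite case. It answers yes if this set contains a tile with root label $(p_0,\Box)$.

A tile is determined by the tree shape of its visits and, for each visit, by its label, the rule of its parent, and Player 0's choice there. So there are $N^{O(k)}$ tiles. Isomorphism of labelled trees can be tested in polynomial time, and the running time follows.

*From strategies to tiles.* Take a winning strategy of spread at most $k$. For each play $r$ in it that ends with its first visit to a cell $\alpha$, define a tile $T_r$ as follows. Its visits are the plays of the strategy that extend $r$ and end on $\alpha$. The moves of a visit are its one-step extensions in the strategy. The parent of a visit other than $r$ is the last move that is a prefix of it. (After a $\bullet$-rule, the same play serves as a move and as its child.) This is a tile, because Player 0 is never stuck and $\alpha$ does not change while the head is elsewhere.

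The root of a $d$-demand of $T_r$ is a play $r'$ that ends with its first visit to $\alpha d$. This demand and the offer of $T_{r'}$ consist of the same plays: the extensions of $r'$ whose last step is between $\alpha$ and $\alpha d$. Labels and order agree as well. So the set $W$ of all $T_r$ satisfies $W\subseteq F(W)$ and lies in the greatest fixed point. If the strategy is finite, downward induction on the length of $r$ puts every $T_r$ in the least fixed point. The tile of the empty play has root label $(p_0,\Box)$.

*From tiles to strategies.* Suppose that the algorithm answers yes. During a play, Player 0 assigns a tile from the fixed point to each visited cell, beginning with a tile with root label $(p_0,\Box)$. In each of these tiles he keeps a pointer, initially on the root. He maintains two invariants.

1. The branch from the root of a tile to its pointer lists the visits to that cell so far and the rules applied there. So the pointer is on a visit for the current cell, and on a move for every other visited cell.
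2. For each visited cell $\alpha d$ there is a fixed isomorphism from a $d$-demand at $\alpha$ to the offer at $\alpha d$. It maps the last $d$-crossing on the branch at $\alpha$ to the last $\downarrow$-crossing on the branch at $\alpha d$.

On his turn, Player 0 plays the rule of the unique child of the current visit, so he is never stuck. Any rule that Player 1 can pick also labels a child. In both cases the pointer advances to that child $e$. Let $d$ be its direction and $\alpha$ the current cell.

If $d=\bullet$, the pointer advances again, to the child of $e$.

If the head moves to an unvisited child, then by invariant 1 no $d$-crossing precedes $e$ on the branch. So $e$ is the root of a demand. Player 0 assigns to $\alpha d$ a tile with an isomorphic offer. Its root carries the target state of $e$ and the symbol $\Box$, as required.

Otherwise the head moves to a visited neighbour $\alpha'$, either the parent or a child. The head last left $\alpha'$ towards $\alpha$, so the pointer at $\alpha'$ is on a move $e'$ in that direction. By invariant 2, $e'$ corresponds to the last $d$-crossing before $e$. In the demand or offer at $\alpha$, the move $e$ is a child of that crossing. Hence $e$ corresponds to a child of $e'$. This child is a visit whose state is the target state of $e$ and whose symbol is the one written by $e'$. Advancing the pointer at $\alpha'$ to this visit restores both invariants. No crossing of another edge has been added to any branch.

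Thus Player 0 wins. For the least fixed point, he always takes the tile of a new cell from an earlier stage of the iteration than the tile of its parent. Then the visited cells have bounded depth, and by invariant 1 each is visited at most $k$ times. So the strategy is finite. □

In the next two lemmas, $x$ and $y$ are propositions.

**Lemma 5.3.** *For $\mathcal A\in$* TSA$_k$, *whether $s_0\models\mathtt E(x\,\mathtt U^{\mathcal A}y)$ can be decided in time $N^{O(k)}$.*

*Proof.* Player 0 owns the pairs $(s,q)$ of a system state and an automaton state, and play starts in $(s_0,q_0)$. He may take an $\varepsilon$-transition of $\mathcal A$. If $s\models x$, he may take an edge from $s$ together with a transition that reads its label. If $s\models y$ and $q$ is final, he may move by a $\bullet$-rule to a state of Player 1 that has no rules.

A finite winning strategy is a single play that ends in this last state. It exists exactly if the formula holds, and its spread is at most $k+1$. Apply Lemma 5.2. □

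**Lemma 5.4.** *For $\mathcal B\in$* HTSA$_k$, *whether $s_0\models\mathtt E(x\,\mathtt R^{\mathcal B}y)$ can be decided in time $N^{O(k)}$.*

*Proof.* Call a state *terminal* if it satisfies $x$ or has no successor. A *witness* is a path from $s_0$ that is infinite or ends in a terminal state, and on which every prefix with label in $L(\mathcal B)$ ends in a state satisfying $y$. The formula holds exactly if there is a witness. In one direction, cut a path at its first state satisfying $x$. In the other, extend a witness to a maximal path.

A *plan at $s$* is an edge leaving $s$ or, if $s$ is terminal, the symbol $\mathit{stop}_s$. Every state has a plan. Player 0 owns the pairs $(s,q)$ and a state $\mathit{lose}$ that has no rules. Player 1 owns the pairs $(o,q)$, where $o$ is a plan. Play starts in $(s_0,q_0)$, and the rules are as follows.

- From $(s,q)$ go to $(o,q)$, for any plan $o$ at $s$.
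- From $(o,q)$ go to $(o,q')$ by an $\varepsilon$-transition of $\mathcal B$.
- From $(s\xrightarrow{a}t,\,q)$ go to $(t,q')$ by a transition of $\mathcal B$ that reads $a$.
- From $(o,q)$ go to $\mathit{lose}$, if $q$ is final and $o$ is a plan at a state violating $y$.

The first and last kinds of rule leave the tree stack and the head unchanged.

Suppose that there is a witness, with label $w$. Player 0 follows it, ignoring the automaton. Each play projects to a run on a prefix of $w$, so the rule to $\mathit{lose}$ is never enabled and the strategy wins. A run is the projection of at most two plays, one before and one after the choice of a plan. Hence the strategy has spread at most $2k$. This also holds for infinite $w$, because a violation would involve only finitely many runs, and hence only a finite prefix of $w$.

Conversely, fix any winning strategy. If $L(\mathcal B)=\emptyset$, every maximal path is a witness. Otherwise let Player 1 follow a resolver $\rho$. Suppose that the play has traced a path $s_0\ldots s_n$ with label $u$, that a plan $o$ at $s_n$ has been chosen, and that the run so far is $\rho(u)$. If $u\in L(\mathcal B)$, then $s_n\models y$, since otherwise Player 1 could reach a final state by $\varepsilon$-transitions and win. There are three cases.

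- If $o$ is $\mathit{stop}_{s_n}$, the path is a witness.
- If $o$ is $s_n\xrightarrow{a}t$ and no word of $L(\mathcal B)$ begins with $ua$, then any maximal extension of the path along $o$ is a witness.
- Otherwise Player 1 extends the run to $\rho(ua)$ and we continue.

If the last case applies forever, the resulting infinite path is a witness. So Lemma 5.2, with bound $2k$, decides the formula. □

*Proof (of Thm. 5.1).* Evaluate the subformulas from the inside out, treating those already evaluated as propositions. Use Lemma 5.3 or 5.4 for each temporal subformula and each state. The statement for pushdown automata follows by Prop. 2.4. □

### 5.2 Lower Bounds

Let $\mathcal T_0$ be the LTS with one state and two loops, labelled 0 and 1. It satisfies $\mathtt{EG}^{\mathcal B}\mathtt{ff}$ exactly if some infinite binary word has no prefix in $L(\mathcal B)$.

**Theorem 5.5.**

1. *There is $\gamma>0$ such that, for all large $k$, no deterministic Turing machine model checks* CTL[PDA,HPDA$_k$] *on finite systems in time $O(N^{\gamma k})$.*
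2. *Model checking* CTL[PDA,HPDA] *on finite systems is EXPTIME-complete.*
3. *If release may carry arbitrary PDA of spread at most 1, the problem is undecidable.*

*All three lower bounds hold for $\mathcal T_0$ and formulas $\mathtt{EG}^{\mathcal B}\mathtt{ff}$.*

The first two parts rest on one construction. It combines Cook's stack-based verification of a computation table [4] with destructive tests of the stack contents, in the spirit of [6].

Let $M$ be a deterministic one-tape machine that never moves left of cell 0 and idles after halting. We assume that it accepts by idling on cell 0 with a fixed state and symbol.

**Lemma 5.6.** *Given an input of length $n\ge1$ for $M$, and numbers $\beta\ge2$ and $m\ge1$ with $\beta^m>n$, one can construct $\mathcal B\in$* HPDA$_{8m+5}$ *such that $\mathcal T_0$ satisfies $\mathtt{EG}^{\mathcal B}\mathtt{ff}$ exactly if $M$ accepts in fewer than $\beta^m$ steps. The construction takes time $O((\beta mn)^\kappa)$, where $\kappa$ does not depend on $M$.*

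*Proof.* Put $T=\beta^m$. For $0\le t,i<T$, let $E(t,i)$ describe cell $i$ at time $t$, including the state if the head is there. There is a fixed function $g$ such that, for $t>0$,
$$E(t,i)=g\bigl(E(t-1,i-1),\,E(t-1,i),\,E(t-1,i+1)\bigr),$$
with positions taken modulo $T$. Acceptance means $E(T-1,0)=\sigma_{\mathrm{acc}}$ for a fixed symbol $\sigma_{\mathrm{acc}}$.

A *record* is a tuple $(t,i,\sigma,\sigma_{-1},\sigma_0,\sigma_1)$. It is *sound* if either $t=0$ and $\sigma=E(0,i)$, or $t>0$ and $\sigma=g(\sigma_{-1},\sigma_0,\sigma_1)$. For $e\in\{-1,0,1\}$, an *$e$-child* of this record is any record that begins with $t-1$, $(i+e)\bmod T$, $\sigma_e$.

A *certificate* is a tree of sound records whose root begins with $T-1,0,\sigma_{\mathrm{acc}}$. Each record with $t>0$ has an $e$-child for $e=-1,0,1$ in this order, and the other records are leaves. By induction on $t$, a certificate exists exactly if $E(T-1,0)=\sigma_{\mathrm{acc}}$.

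We write a record as $2m+1$ letters: the base-$\beta$ digits of $t$ and $i$, and one letter for the four symbols. Letters are coded by binary blocks of equal length. The only final state of $\mathcal B$ is a *sink*, which reads any input and leaves the stack unchanged.

The deterministic *main part* of $\mathcal B$ expects the records of a certificate in preorder. It pushes each record while reading it. In its finite control it checks the format, soundness and, for the first record, the condition on the root. Soundness needs only $\min(i,n)$, the last letter, and whether $t=0$. If a check fails, it enters the sink. Otherwise it has reached a *checkpoint*, and continues as follows.

- If $t>0$, it pushes the marker $-1$ and reads the next record.
- If $t=0$, it pops the record. While the top symbol is the marker $1$, it pops this marker and the record beneath. It then increases the top marker and reads the next record. If only the bottom symbol is left, it enters a state $\mathit{done}$ that has no transitions.

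At the checkpoint of a record other than the root, $\mathcal B$ may instead start one of $2m+1$ *checkers*. Checker $j$ uses deterministic $\varepsilon$-transitions to pop the top record, the marker $e$ and the record beneath. It enters the sink if letter $j$ of the top record is wrong for an $e$-child, and blocks otherwise. A digit of $t-1$ or of $i+e$ depends only on $e$, on the corresponding digit of $t$ or $i$, and on whether the lower digits are all $0$ or all $\beta-1$. So the whole automaton has size polynomial in $\beta mn$, with an absolute exponent.

Suppose that no run on an infinite word reaches the sink. Then all records are sound and all child relations hold. As $t$ decreases along branches, the main part reaches $\mathit{done}$, and the word begins with a certificate. Conversely, no run reaches the sink on a word that begins with a certificate. This proves the equivalence.

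A resolver follows the main part until the first checkpoint at which some checker would reach the sink, and then starts that checker. Checkers read no input, so this choice depends only on the past. The resolver's run reaches the sink as early in the input as any run does.

For the spread, consider a stack position created by the main part. It belongs to a record or to the marker above that record. It is popped at most once by the main part. Otherwise it is popped only by checkers started at the checkpoint of that record or of one of its three children. This gives at most $1+4(2m+1)=8m+5$ exits. Runs that have left the main part continue deterministically, and the bottom symbol is never popped. □

*Proof (of Thm. 5.5).* For Part 1, let $k$ be large and $m=\lfloor(k-5)/8\rfloor$. Suppose that model checking takes time $O(N^e)$ with $e\ge1$. A language in DTIME$(n^{m/3})$ is decided by a one-tape machine of the above form in $O(n^{2m/3})$ steps. For large $n$ this is less than $(n+1)^m$. Lemma 5.6 with $\beta=n+1$ places the language in DTIME$(n^{\kappa e})$. The time hierarchy theorem [11] gives $\kappa e\ge m/3$, so $e=\Omega(k)$.

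For Part 2, hardness follows from Lemma 5.6 with $\beta=2$ and $m$ polynomial in $n$. For membership, build the game of Lemma 5.4 over a pushdown store with an extra bottom symbol. That proof shows, without using the spread, that Player 0 wins exactly if the release formula holds. Pushdown games can be solved in exponential time [17].

For Part 3, write the computation of a Turing machine on empty input as $c_0\#c_1^R\#c_2\#c_3^R\ldots$, coded in binary. As in the classical construction [11], one DPDA compares each even-numbered configuration with the next. A second DPDA checks $c_0$ and compares each odd-numbered configuration with the next. Each accepts as soon as it finds an error or a halting configuration. An overlong configuration is noticed once the stored predecessor is used up. Neither automaton pops its bottom symbol. The PDA that chooses between them in its first step has spread at most 1. Some infinite word has no accepted prefix exactly if the machine runs forever. □

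The construction also matches the upper bound of [7] for universality. We are not aware of an earlier proof of this lower bound.

**Corollary 5.7.** *Universality of history-deterministic pushdown automata, in the sense of* [7], *is EXPTIME-complete.*

*Proof.* In Lemma 5.6, make all states of the main part final as well. With the same resolver, the run is now in a final state initially and directly after each letter it reads, as [7] requires. A word is rejected exactly if it properly extends a certificate, and the resolver's run reads every other word. So the automaton is universal exactly if there is no certificate. Take $\beta=2$ and $m$ polynomial in $n$. □

## 6 Conclusion and Further Work

Polynomial-time model checking of Extended CTL on finite systems does not require deterministic automata on release. History-determinism makes the product game exact, and a bound on the spread keeps the description of a winning strategy small. The resulting logics express branching properties that cannot be obtained by putting multiple context-free languages on until.

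Our hardness proof for unbounded spread varies the automaton with the input. We do not know whether every *fixed* formula of CTL[PDA,HPDA] can be checked in time polynomial in the system. We also do not know whether the expressive power of CTL[PDA,HPDA$_k$] grows strictly with $k$. Finally, since history-determinism is undecidable, a syntax that guarantees it together with small spread would be useful in practice.

## References

1. R. Axelsson, M. Hague, S. Kreutzer, M. Lange, M. Latte. Extended computation tree logic. arXiv:1006.3709, 2010.
2. R. Axelsson, M. Lange. Formal language constrained reachability and model checking propositional dynamic logics. *Reachability Problems*, 2011.
3. A. Bouajjani, J. Esparza, O. Maler. Reachability analysis of pushdown automata: application to model-checking. *CONCUR*, 1997.
4. S. A. Cook. Characterizations of pushdown machines in terms of time-bounded computers. *J. ACM* 18, 1971.
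5. T. Denkinger. An automata characterisation for multiple context-free languages. *DLT*, 2016. arXiv:1606.02975.
6. J. Esparza, A. Kučera, S. Schwoon. Model checking LTL with regular valuations for pushdown systems. *Inf. Comput.* 186, 2003.
7. S. Guha, I. Jecker, K. Lehtinen, M. Zimmermann. A bit of nondeterminism makes pushdown automata expressive and succinct. *MFCS*, 2021. Full version: arXiv:2105.02611.
8. J. O. Gutsfeld, M. Müller-Olm, C. Dielitz. Temporal logics with language parameters. arXiv:1910.11594.
9. F. C. Hennie. One-tape, off-line Turing machine computations. *Inf. Control* 8, 1965.
10. T. A. Henzinger, N. Piterman. Solving games without determinization. *CSL*, 2006.
11. J. E. Hopcroft, J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
12. M. Latte. Separation of test-free propositional dynamic logics over context-free languages. *GandALF*, 2011. arXiv:1106.1242.
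13. K. Lehtinen, M. Zimmermann. Good-for-games ω-pushdown automata. *LICS*, 2020. arXiv:2001.04392.
14. P. Madhusudan, G. Parlato. The tree width of auxiliary storage. *POPL*, 2011.
15. K. Prakash, K. S. Thejaswini. On history-deterministic one-counter nets. arXiv:2210.10084.
16. H. Seki, T. Matsumura, M. Fujii, T. Kasami. On multiple context-free grammars. *Theor. Comput. Sci.* 88, 1991.
17. I. Walukiewicz. Pushdown processes: games and model-checking. *Inf. Comput.* 164, 2001.
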